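# The Cost of Dimension in Simulating Wave Packets at Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Leng and Li escape from a saddle point by releasing a Gaussian wave packet there, evolving it under the Schrödinger equation, and measuring its position. We study how many quantum evaluation queries this takes when the packet evolves on all of $\mathbb R^n$. Measure length in units of the packet's width, and consider $1$-smooth potentials with $\gamma$-Lipschitz Hessian. Suppose that $\gamma\ge n^{-1/6}$, the potential drops at most $n$ below its saddle value, and the time lies between $2\ln n$ and $\mathrm{poly}(\log n)$. We prove that the query complexity at constant error is then $\tilde\Theta(n^{1/3})$. The upper bound holds for every $\gamma$ and improves on the $\tilde O(n)$ cost of interaction-picture simulation. For potentials that may be unbounded below, we prove a lower bound of $\tilde\Omega(\sqrt n)$ at the width and time prescribed by Zhang, Leng and Li. Finally, at any fixed time $t\ge1$ there is a threshold at $\gamma\approx1/n$. Below it, $O(\log n)$ classical gradients suffice. Above it, $\Omega(\min\{n^{1/4},(\gamma n)^{1/3}\})$ quantum queries are necessary.

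## 1 Introduction

Algorithms for nonconvex optimization must get past saddle points, preferably at a cost that barely depends on the dimension. Zhang, Leng and Li [1] proposed a quantum way to do this. Suppose that $f\colon\mathbb R^n\to\mathbb R$ has a saddle point $\tilde x$ and that

- $f$ is $1$-smooth: $\|\nabla^2f(x)\|\le1$;
- $f$ is $\rho$-Hessian Lipschitz: $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho|x-y|$.

Their subroutine QuantumSimulation places a Gaussian of width $r_0$ at $\tilde x$, evolves it under $-\frac{r_0^2}{2}\Delta+f/r_0^2$ for a time of order $\log n$, and measures it. Setting $V(x)=r_0^{-2}(f(\tilde x+r_0x)-f(\tilde x))$ turns this evolution into

$$
i\partial_t\psi_t=(K+V)\psi_t,\qquad K=-\tfrac12\Delta,\qquad \psi_0(x)=(2\pi)^{-n/4}e^{-|x|^2/4}. \tag{1}
$$

Let $\mathcal V(\gamma)$ be the class of $1$-smooth, $\gamma$-Hessian Lipschitz potentials with $V(0)=0$ and $\nabla V(0)=0$. The rescaled potential lies in $\mathcal V(\rho r_0)$. We call $-\inf V$ its *depth*. The *sampling problem* asks for a point whose law is within total variation distance $1/10$ of $|\psi_t|^2$.

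Lemma 2 of [1] simulates the equation with $\tilde O(t\log n)$ queries on a region whose radius $M$ is a constant multiple of $r_0$. The packet, however, is concentrated at distance $\sqrt n\,r_0$ from its center. The query count in that proof is proportional to $t(M/r_0)^2$, which is at least of order $tn$ once the region contains the packet. The analysis of escape in [1] uses the evolution on the whole space. This leaves an exponential gap, between $\log n$ and $n$, in the known cost of that evolution.

### 1.1 Contributions

As in [1, 2], an algorithm may evaluate $V$ in superposition, and its real registers have arbitrary precision. We count only queries. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

**Theorem 1 (Main result).** *Let $\gamma\ge n^{-1/6}$ and $2\ln n\le t\le\mathrm{poly}(\log n)$. For potentials in $\mathcal V(\gamma)$ of depth at most $n$, the sampling problem has quantum query complexity $\tilde\Theta(n^{1/3})$.*

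This follows from Theorems 2(a) and 3. When $\gamma\ge1$, the hard potentials have depth only $2$. The packet starts at rest, so the difficulty comes from the zero-point motion of its $n$ coordinates.

| Reference | Queries | Setting |
|---|---|---|
| Interaction picture [1–4] | $\tilde O(t\sup\lvert V\rvert)$ | Bounded region; $\sup\lvert V\rvert$ can be $\Theta(n)$ on the packet |
| Theorem 3 | $\tilde O(n^{1/3})$ | Any $\gamma$, depth $\le n$ |
| Theorem 2(a) | $\Omega(n^{1/3}/\log n)$ | $\gamma\ge n^{-1/6}$, depth $\le n$, $t\ge2\ln n$ |
| Theorem 2(b) | $\Omega(\min\{n^{1/4},(\gamma n)^{1/3}\})$ | $\gamma\ge C/n$, fixed $t\ge1$ |
| Theorem 2(c) | $\Omega(\sqrt n/t^2)$ | $\gamma\le1$, unbounded depth, $t\ge\frac32\ln\frac1\gamma+\frac52\ln n$ |
| Proposition 1 | $O(\log n)$ classical gradients | $\gamma\le c/n$, fixed $t$ |

*Table 1. Bounds for the sampling problem when $1\le t\le\mathrm{poly}(\log n)$.*

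For fixed $\rho$, fixed target accuracy $\epsilon\le1/\rho$ and fixed failure probability, Proposition 1 of [1] prescribes $r_0=n^{-3+o(1)}$ and a time $t=\Theta(\log n)$ with $t\ge8\ln n$. It does not assume that $f$ is bounded below. Theorem 2(c) therefore shows that sampling the whole-space evolution with those parameters takes $\tilde\Omega(\sqrt n)$ queries.

This concerns the subroutine only. The optimization problem itself can be solved with $\tilde O(\log n/\epsilon^{1.75})$ gradients [5], and Jordan's algorithm [6] obtains gradients from quantum evaluations.

**Techniques.** For the lower bounds, we use the radius of the spreading packet as a clock with resolution about $n^{-1/2}$. The potential reads this clock and pushes one further coordinate left or right according to hidden bits. Stretching that coordinate beforehand and compressing it afterwards makes a single push visible.

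For the upper bound, the obstacle is a term $\Delta^2V$ in the error of second-order splitting, which smoothness does not control. Let $V_u$ be the Gaussian smoothing of $V$ with variance $u$, and let $p=-i\nabla$. Then

$$
(\partial_s^2+\partial_u^2)\,e^{isK}V_ue^{-isK}=e^{isK}\,p^{T}(\nabla^2V_u)p\,e^{-isK}.
$$

The fourth derivatives cancel, leaving a Poisson equation in time and variance. We use its Green's function to replace $V$ by a sequence of phase kicks and a weak perturbation. The perturbation involves only gradients and Hessians. We implement it at a cost governed by the operator norm of the Hessian.

### 1.2 Related Work

Childs et al. [2] and Chakrabarti et al. [3] analyze real-space simulation with a black-box potential using the interaction picture of Low and Wiebe [4]; see also [7]. Their query bounds are linear in the size of the potential. The optimization lower bound in [3] takes a simulation lower bound as an assumption. Schrödinger dynamics is BQP-hard [8], and query lower bounds are known for sparse, low-energy and coefficient-access Hamiltonian models [9–11]. These do not determine the cost for a fixed Gaussian input and a potential with bounded Hessian.

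Hiding bits in small bumps is the method behind Novak's quantum lower bounds for integration [12], where the exponent $1/3$ arises for twice differentiable integrands on an interval. Using one subsystem as the clock for another goes back to Page and Wootters [13]. We use the classical solution of the time-dependent oscillator [14].

Our algorithm builds on processed splitting methods [15], mollified impulses [16], and coherent compensation of Trotter error [17]. It also uses block-encodings [18] and the single-photon action of linear optics [19]. Its main new ingredient is the change of frame in Section 3.1, which needs only two bounded derivatives, uniformly in the dimension.

### 1.3 Open Questions

- At constant time, with $\gamma\ge1$ and depth at most $n$, our bounds are $\Omega(n^{1/4})$ and $\tilde O(n^{1/3})$. What is the right exponent?
- What is the exact dependence on $\gamma$ when $\gamma<n^{-1/6}$?
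- Can Theorem 3 be made linear in $t$ and polylogarithmic in the inverse error?

### 1.4 Organization

Section 2 proves the lower bounds and the threshold. Section 3 gives the algorithm. Appendix A contains the low-energy estimates and the cited tools. The letters $C$ and $c$ denote positive constants, which may depend on $t$ only where $t$ is declared fixed.

## 2 Lower Bounds from a Radial Clock

Increasing $\gamma$ enlarges the class, so we assume $0<\gamma\le1$.

**Theorem 2.** *For large $n$, the sampling problem on $\mathcal V(\gamma)$ requires:*

*(a) $\Omega(n^{1/3}/\log n)$ queries if $\gamma\ge n^{-1/6}$ and $2\ln n\le t\le\mathrm{poly}(\log n)$, even for depth at most $2/\gamma^2$;*

*(b) $\Omega(\min\{n^{1/4},(\gamma n)^{1/3}\})$ queries if $t\ge1$ is fixed and $\gamma n\ge C$;*

*(c) $\Omega(\sqrt n/t^2)$ queries if $\frac32\ln\frac1\gamma+\frac52\ln n\le t\le\mathrm{poly}(\log n)$ and the depth is unrestricted.*

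*The hard potentials have $\lambda_{\min}(\nabla^2V(0))=-1$. The bounds hold even if a query returns all derivatives at the queried point.*

Write $x=(x_0,q,y)\in\mathbb R\times\mathbb R\times\mathbb R^m$ with $m=n-2$. We call $q$ the *probe* and $y$ the *clock*. The potential will hide a string $z\in\{\pm1\}^N$ with $\sum_jz_j=\pm1$. All three parts use one construction, with the parameters below and $N$ rounded down to an odd integer.

| Part | $N$ | $\Sigma$ | $w$ | $J$ | $\omega$ |
|---|---|---|---|---|---|
| (a) | $n^{1/3}/\ln n$ | $\sqrt N$ | $\sqrt m/N$ | $w^2$ | $0$ |
| (b) | $c\min\{n^{1/4},(\gamma n)^{1/3}\}$ | $1$ | $\sqrt m/N$ | $N^2$ | $0$ |
| (c) | $c\sqrt n/t^2$ | $\sqrt N$ | $\gamma^{-1}\Sigma\ln n$ | $N$ | $1/\sqrt2$ |

Here $\Sigma$ is the largest width of the probe, $w$ is a spatial cutoff, and $J$ is an energy scale. In every case,

$$
N\le J,\qquad \Sigma+N/\Sigma\le2\sqrt J,\qquad w\ge\Sigma\ln n. \tag{2}
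$$

Also, $t^2J/\sqrt m$ and $(\Sigma+N/\Sigma)/w$ are below any prescribed constant once $c$ is small and $n$ is large.

### 2.1 The Probe

We first build a time-dependent oscillator, with time variable $\tau\ge0$. We prescribe its width $\sigma(\tau)$ and an interval $I$ of length $1/4$ on which $\sigma=\Sigma$.

In (b), let $\sigma\equiv1$ and $I=[t-\frac12,t-\frac14]$.

In (a) put $t_0=1$, and in (c) put $t_0=\sqrt2\ln w$. In these two cases, choose a smooth function $\ln\sigma$ with values in $[0,\ln\Sigma]$ as follows.

- It is zero until $t_0$, and rises to $\ln\Sigma$ in time $4\ln\Sigma+O(1)$.
- It stays there on an interval containing $I$.
- It then descends, equals $1+(t-\tau)/4$ on $[t-4\ln\Sigma+O(1),t]$, and returns to zero after $t$.

We round the corners over intervals of constant length, so that $|(\ln\sigma)'|\le\frac14$, $|(\ln\sigma)''|\le\frac18$, and each higher derivative is $O(1)$. This requires $t\ge t_0+8\ln\Sigma+O(1)$, which the hypotheses provide.

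Define

$$
\lambda=\frac1{4\sigma^4}-\frac{\ddot\sigma}{\sigma},\qquad \vartheta(\tau)=\int_0^\tau\frac{dr}{2\sigma(r)^2}.
$$

Then $|\lambda-\frac14|\le\frac7{16}$. For $\tau\in I$, the angle $\vartheta(t)-\vartheta(\tau)$ lies in $[\frac18,\frac14]$ in (b), and equals $e^{-2}+O(t/N)$ in (a) and (c).

Divide $I$ into $N$ equal intervals $I_j$ with left endpoints $\tau_j$. Fix a nonzero smooth bump $\beta\ge0$ with compact support in $(0,1)$, and set

$$
F(\tau)=\frac N\Sigma\sum_{j=1}^Nz_jc_j\,\beta\bigl(4N(\tau-\tau_j)\bigr).
$$

The numbers $c_j>0$, which do not depend on $z$, are determined by

$$
2\sigma(t)\int_{I_j}F(\tau)\sigma(\tau)\sin\bigl(\vartheta(t)-\vartheta(\tau)\bigr)\,d\tau=20z_j. \tag{3}
$$

The sine is bounded below, so $c_j=\Theta(1)$ and $|F^{(k)}|\le CN^{k+1}/\Sigma$ for $k\le3$.

In (a), let $b$ be $C_0J$ times a fixed smooth step that rises from $0$ to $1$ on $[\frac13,\frac12]$, where $C_0$ is a large constant. In (b) and (c), let $b=0$. Let $\chi(\tau,q)$ solve

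$$
i\dot\chi=P(\tau)\chi,\qquad P=-\tfrac12\partial_q^2+\tfrac12\lambda q^2-Fq+b-\tfrac14,\qquad \chi(0,q)=(2\pi)^{-1/4}e^{-q^2/4}.
$$

**Lemma 1.** *The state $\chi(\tau)$ is constant for $\tau\le\frac13$. Its position law is $\mathcal N(\mu(\tau),\sigma(\tau)^2)$, where $\mu(t)=20\sum_jz_j$. For all $\tau\ge0$,*

$$
|\mu|+|\dot\mu|\le C(\Sigma+N/\Sigma),\qquad\|\dot\chi\|\le CJ,\qquad\|\ddot\chi\|\le CJ^2.
$$

*Proof.* For $\tau\le\frac13$ we have $P\chi(0)=0$. In general, substitution shows that up to a phase depending on $\tau$,

$$
\chi=(2\pi\sigma^2)^{-1/4}\exp\Bigl[\Bigl(-\frac1{4\sigma^2}+\frac{i\dot\sigma}{2\sigma}\Bigr)(q-\mu)^2+i\dot\mu(q-\mu)\Bigr],
$$

where $\ddot\mu+\lambda\mu=F$ and $\mu(0)=\dot\mu(0)=0$. The functions $\sigma e^{\pm i\vartheta}$ solve the homogeneous equation. With $\alpha(\tau)=\int_0^\tau F\sigma e^{-i\vartheta}$, we obtain

$$
\mu=2\sigma\operatorname{Im}(e^{i\vartheta}\alpha),\qquad \dot\mu=2\dot\sigma\operatorname{Im}(e^{i\vartheta}\alpha)+\sigma^{-1}\operatorname{Re}(e^{i\vartheta}\alpha).
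$$

Equation (3) gives the value of $\mu(t)$.

We always have $|\alpha|\le CN$, which bounds $\mu$ and $\dot\mu$ in (b). In (a) and (c), $\vartheta$ varies by at most $1/N$ on $I$. On $I$ we therefore have $|\operatorname{Im}(e^{i\vartheta}\alpha)|\le C$, so $|\mu|\le C\Sigma$ and $|\dot\mu|\le CN/\Sigma$. Moreover, bump $j$ contributes $z_j(\alpha_*+O(1/N))$ to $\alpha$, for a common $\alpha_*=O(1)$. Since $\sum z_j=\pm1$, we have $|\alpha|\le C$ after $I$, and hence $|\mu|+|\dot\mu|\le C\Sigma$ there.

By (2), the position and momentum of this Gaussian have means and standard deviations $O(\sqrt J)$. Also $|F|\le C\sqrt J$, $|\dot F|\le CJ^{3/2}$, $|\dot\lambda|\le C$, and $|b|+|\dot b|\le CJ$. Thus $\|P\chi\|\le CJ$ and $\|P^2\chi\|+\|\dot P\chi\|\le CJ^2$. ∎

### 2.2 The Clock

Let $\Gamma_s(y)$ be the evolution of the initial Gaussian on $\mathbb R^m$ in the potential $-\frac{\omega^2}2|y|^2$. Its variance per coordinate is $v_s=1+s^2/4$ if $\omega=0$, and $v_s=1+\frac32\sinh^2(s/\sqrt2)$ if $\omega=1/\sqrt2$. The Gaussian formula above gives

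$$
\nabla\Gamma_s=\frac{-1+i\dot v_s}{2v_s}\,y\,\Gamma_s. \tag{4}
$$

Fix a smooth nondecreasing function $T$ that vanishes on $[0,1]$ and satisfies $T(v_s)=s$ for $s\ge\frac14$. The clock reading is

$$
\tau(y)=T(\nu),\qquad \nu=|y|^2/m.
$$

For $1\le k\le3$, we have $|T^{(k)}(\nu)|\le C\nu^{1/2-k}$ if $\omega=0$, and $|T^{(k)}(\nu)|\le C\nu^{-k}$ otherwise.

Fix a smooth, compactly supported $\theta$ with $\theta(r)=r^2/2$ for $|r|\le1$ and $|\theta''|\le1$ everywhere. Define

$$
U(\tau,q)=\tfrac18q^2+\bigl(\lambda(\tau)-\tfrac14\bigr)w^2\theta(q/w)-F(\tau)w\theta'(q/w)+b(\tau),
$$

$$
V_z(x_0,q,y)=\gamma^{-2}(\cos\gamma x_0-1)-\tfrac{\omega^2}2|y|^2+U(\tau(y),q).
$$

For $|q|\le w$, we have $-\frac12\partial_q^2+U=P+\frac14$.

**Lemma 2.** *The potential $V_z$ lies in $\mathcal V(\gamma)$ and satisfies $\lambda_{\min}(\nabla^2V_z(0))=-1$. In (a), its depth is at most $2/\gamma^2$.*

*Proof.* Wherever $U$ varies with $\tau$, we have $\|\nabla^k\tau(y)\|\le C(Nw)^{-k}$ for $1\le k\le3$. In (a) and (b), this holds because $Nw=\sqrt m$. In (c), we have $\|\nabla^k\tau\|\le C|y|^{-k}$, and $\tau\ge t_0$ forces $|y|\ge\sqrt m\,w/2$.

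The chain rule now gives the following bounds.

- The term containing $F$ has $k$th derivative at most $C(N/\Sigma)w^{1-k}$.
- The term containing $\lambda$ vanishes in (b). Otherwise its $qq$ derivative is at most $7/16$, the rest of its Hessian is $O(1/N)$, and its third derivative is $O(1/w)$.
- The term $b$ occurs only in (a), and its $k$th derivative is $O(Jm^{-k/2})$.

Thus the Hessian in $(q,y)$ has norm at most $11/16$ plus a small constant. The third derivative is $O(1/w)$ in (a) and (c), and $O(N^3/m)$ in (b). In each case it is at most $\gamma$.

The variable $x_0$ is decoupled. Its second and third derivatives are bounded by $1$ and $\gamma$, and it supplies the eigenvalue $-1$. Since $\tau=0$ near the origin, $V_z$ and its gradient vanish there. In (a), taking $C_0$ large makes $U\ge0$. ∎

We can now ignore $x_0$.

**Lemma 3.** *At time $t$, the state of $(q,y)$ is within $0.01$ in norm of $e^{-it/4}\Psi_t$, where*

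$$
\Psi_s(q,y)=\Gamma_s(y)\chi(\tau(y),q).
$$

*Proof.* Put $\delta=|\nu/v_s-1|$. The variance of a chi-squared variable gives $\|\delta\Gamma_s\|=\sqrt{2/m}$. The state $\Psi_0$ agrees with the initial Gaussian wherever $\nu\le v_{1/3}$. By Chebyshev's inequality, their distance is $O(m^{-1/2})$.

Let $H_0=-\frac12\Delta_y-\frac{\omega^2}2|y|^2+P(\tau(y))$. Using (4) and $P\chi=i\dot\chi$, we find

$$
\begin{aligned}
(i\partial_s-H_0)\Psi_s={}&\Bigl[T'\Bigl(1-\frac\nu{v_s}\Bigr)+i\Bigl(\nu T'\frac{\dot v_s}{v_s}-1\Bigr)+\frac{2\nu T''}m\Bigr]\Gamma_s\dot\chi\\
&+\frac{2\nu (T')^2}m\,\Gamma_s\ddot\chi.
\end{aligned} \tag{5}
$$

The functions $T'$, $\nu T''$ and $\nu(T')^2$ are bounded.

We claim that the middle term in the bracket is $O(t\delta)$ wherever $\dot\chi\ne0$. For $s\ge\frac14$, its modulus is

$$
\frac{\dot v_s}{v_s}\,\bigl|\nu T'(\nu)-v_sT'(v_s)\bigr|.
$$

If $\omega=0$, then $\nu T'$ is Lipschitz in $\nu$, which gives $C\dot v_s\delta\le Ct\delta$. Otherwise $\nu T'$ is bounded and Lipschitz in $\ln\nu$, which gives $C\delta$. For $s<\frac14$, the condition $\dot\chi\ne0$ implies $\nu\ge v_{1/3}$. Then $\delta\ge c\nu$, while the term is $O(\nu)$. This proves the claim.

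By Lemma 1, (5) has norm at most $C(tJ/\sqrt m+J^2/m)$.

The actual Hamiltonian differs from $H_0+\frac14$ only on $|q|>w$, and there by at most $C(q^2+\sqrt J|q|)$. That region is at least $\frac12\ln n$ standard deviations from the mean of $\chi$. The additional residual is therefore $O(1/n)$.

Duhamel's formula bounds the total error by $C(t^2J/\sqrt m+tJ^2/m)+o(1)$, which is at most $0.01$. ∎

### 2.3 Proof of the Lower Bounds

*Proof of Theorem 2.* In the state $\Psi_t$, we have $\delta\le C/\sqrt m$ with probability at least $0.99$. On this event, $|\tau(y)-t|\le Ct/\sqrt m$. By Lemma 1, the conditional law of $q$ is then normal, with mean within $1$ of $20\sum_jz_j$ and standard deviation at most $3$.

Together with Lemma 3, this shows that the sign of a sampler's $q$ coordinate equals $\sum_jz_j$ with probability at least $0.8$.

Near any given point, $V_z$ depends on at most one bit of $z$, whose index is determined by that point. Two queries to $z$ therefore simulate a query to $V_z$ and all its derivatives. Lemma 9 gives the lower bound $\Omega(N)$. ∎

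### 2.4 The Gaussian Regime

The scale $\gamma\approx1/n$ in Theorem 2(b) cannot be lowered.

**Proposition 1.** *Fix $t$. For $V\in\mathcal V(\gamma)$, a classical algorithm with $O(\log n)$ gradient queries samples $|\psi_t|^2$ with total variation error $O(\gamma n+1/n)$.*

*Proof.* Let $B=\nabla^2V(0)$, and let $\phi_s$ solve (1) with potential $\frac12x^TBx$. Its position law is Gaussian, with covariance

$$
\cos^2(s\sqrt B)+\frac{\sin^2(s\sqrt B)}{4B}.
$$

These matrix functions are defined by their power series. For $s\le t$, the eigenvalues of the covariance lie in $[\frac14,C]$. The Gaussian Poincaré inequality gives

$$
\operatorname{Var}\bigl(V-\tfrac12x^TBx\bigr)\le C\,\mathbb E|\nabla V-Bx|^2\le C\gamma^2n^2.
$$

Subtracting the mean of $V-\frac12x^TBx$ changes only a global phase. By Duhamel's formula, $\psi_t$ is within $C\gamma n$ of $\phi_t$ up to phase.

To sample $|\phi_t|^2$, draw independent standard Gaussian vectors $\xi,\xi'$ and form

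$$
\cos(t\sqrt B)\,\xi+\frac{\sin(t\sqrt B)}{2\sqrt B}\,\xi'.
$$

Truncating the series at degree $O(\log n)$ and using gradient differences for products with $B$ gives expected Euclidean error at most $n^{-4}$. Finally, add $\mathcal N(0,n^{-4}I)$ noise. This converts the numerical error into total variation error $O(n^{-2})$, and changes the Gaussian law by $O(1/n)$. ∎

## 3 A Matching Simulation Algorithm

**Theorem 3.** *Let $E\ge n$ be sufficiently large, $1\le t\le E^{1/20}$, and $E^{-1/20}\le\eta<1$. For any given $\gamma$ and any $V\in\mathcal V(\gamma)$ of depth at most $E$, the state $\psi_t$ can be prepared within trace distance $\eta$ using*

$$
O\bigl(E^{1/3}t^{4/3}\eta^{-2/3}\,\mathrm{poly}(\log E)\bigr)
$$

*evaluation queries. The count does not depend on $\gamma$.*

Lemma 7 allows us to truncate $V$ from above, at an error much smaller than $\eta$. After truncation,

$$
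-E\le V\le9E,\qquad |\nabla V|\le C\sqrt E,\qquad\|\nabla^2V\|\le C. \tag{6}
$$

Let $H=K+V$, and let $\mathcal L$ be its spectral subspace for energies at most $E$. The same lemma puts $\psi_0$ within $CE^{-1/2}$ of $\mathcal L$.

An arbitrarily fine mollification changes $V$, its gradient and its Hessian uniformly by an arbitrarily small amount. For the analysis, we may therefore assume that all derivatives of $V$ are bounded. No estimate will use their size beyond (6).

Define

$$
\|\xi\|_E^2=\|p\xi\|^2+E\|\xi\|^2,\qquad \Pi=\mathbf 1\{|p|^2+E\le80E\}.
$$

We say that an operator $B$ has *form bound* $\delta$ if $|\langle\xi,B\xi'\rangle|\le\delta\|\xi\|_E\|\xi'\|_E$ for all $\xi,\xi'\in H^1$. For a matrix function $G(x)$, the operator $p^TGp=\sum_{ij}p_iG_{ij}p_j$ has form bound $\sup_x\|G(x)\|$.

Choose a smoothing variance $a$ and a step size $h$ by

$$
a=c\Bigl(\frac{\eta^2}{tE}\Bigr)^{1/3},\qquad \frac a{2\ln E}\le h\le\frac a{\ln E},\qquad t/h\in\mathbb N.
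$$

In particular, $a^3E\le1$. The *kick times* are $s_j=(j+\frac12)h$.

### 3.1 A Harmonic Change of Frame

From now on, $z$ denotes a standard Gaussian vector. Put $V_u(x)=\mathbb E\,V(x+\sqrt u\,z)$, so that $\partial_uV_u=\frac12\Delta V_u$. Define

$$
g(s,u)=\frac h{2\pi}\ln\Bigl|2\cos\frac{\pi(s+iu)}h\Bigr|=\frac{|u|}2+\frac h{2\pi}\ln\bigl|1+e^{2\pi(is-|u|)/h}\bigr|, \tag{7}
$$

$$
k(s,u)=g(s,u-2a)-2g(s,u-a)+2g(s,u+a)-g(s,u+2a),
$$

$$
Y_s=\int_0^\infty k(s,u)V_u\,du,\qquad X_s=\nabla Y_s,\qquad G_s=\nabla^2Y_s,\qquad Q=h(2V_a-V_{2a}).
$$

Dots denote derivatives in $s$.

**Lemma 4.** *The function $Y_s$ is continuous and $h$-periodic in $s$, and $\dot Y_0=0$. At each kick time, $\dot Y$ jumps by $-Q$. Between kick times,*

$$
\ddot Y+\tfrac14\Delta^2Y=(1+O(E^{-6}))V. \tag{8}
$$

*For every unit vector $e$, uniformly in $x$ and $s$,*

$$
\begin{gathered}
|X|\le Ca^2\sqrt E,\qquad |\nabla\dot Y|+|\nabla\Delta Y|\le Ca\sqrt E,\\
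\|G\|\le Ca^2,\qquad\|\partial_eG\|\le Ca^{3/2},\qquad\|\partial_e^2G\|\le Ca.
\end{gathered} \tag{9}
$$

*Proof.* For $u\ge0$, the terms $|u|/2$ in (7) contribute to $k$ the tent function $\max\{0,a-|u-a|\}$. The remaining term in (7) is bounded in absolute value by $-\frac h{2\pi}\ln(1-e^{-2\pi|u|/h})$. This bound has integral $O(h^2)$ and decays exponentially.

The function $k$ is odd in $u$, and $\partial_uk(s,0)=1+O(e^{-2\pi a/h})=1+O(E^{-6})$. Also $|\partial_uk|\le C$, and hence $|k|\le Cu$, on $[0,a/2]$. It follows that

$$
\int_0^\infty|k(s,u)|u^j\,du\le Ca^{2+j}\qquad(-1\le j\le1). \tag{10}
$$

Away from kick times, $k$ is harmonic in $(s,u)$. Integrating twice by parts gives

$$
\tfrac14\Delta^2Y=\int_0^\infty k\,\partial_u^2V_u\,du=\partial_uk(s,0)V-\ddot Y,
$$

which proves (8).

Next,

$$
\partial_sg=-\frac{\sin(2\pi s/h)}{2(\cosh(2\pi u/h)+\cos(2\pi s/h))}.
$$

For fixed $|s|<h/2$, this has constant sign in $u$ and integral $-s$. It vanishes at $s=0$ and concentrates at $u=0$ as $s\to\pm h/2$. Thus $\partial_sg$ jumps by $h$ times a point mass at each kick time. This gives the jump of $\dot Y$, and also $\int|\partial_sk|\,du\le Ch$.

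Finally, (6) and Gaussian integration by parts give $\|\partial_e^j\nabla^2V_u\|\le Cu^{-j/2}$ for $j=0,1,2$, together with

$$
|\nabla\Delta V_u|=u^{-1/2}\bigl|\mathbb E[\nabla^2V(x+\sqrt u\,z)z]\bigr|\le C\sqrt{n/u}.
$$

Integrating these bounds and using (10) proves (9). ∎

We cannot evaluate $X$ exactly, so we use an unbiased estimate. Draw $u$ with density $|k(s,u)|/\|k(s,\cdot)\|_1$ on $(0,\infty)$, and set

$$
\hat X(x)=\Bigl(\int_0^\infty k\Bigr)\nabla V(x)+\|k\|_1\operatorname{sgn}k(s,u)\bigl(\nabla V(x+\sqrt u\,z)-\nabla V(x)\bigr).
$$

Then $\mathbb E\hat X=X$, and (10) gives $\mathbb E|\hat X-X|^2\le Ca^5n$. Define

$$
\hat G_s(x)=\int_0^1\mathbb E\,G_s\bigl(x-r\hat X_s(x)\bigr)\,dr,
$$

$$
R_s=p^T\hat G_sp-\tfrac12X_s\cdot\nabla V,\qquad Q'=Q-\tfrac12X_{h/2}\cdot\nabla Q.
$$

For a function $Z$, write $D_Z=i[K,Z]=\frac12(p\cdot\nabla Z+\nabla Z\cdot p)$. The change of frame is generated by

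$$
A_s=D_{Y_s}-\dot Y_s.
$$

We have $A_t=A_0=D_{Y_0}$. Both $A_0$ and $R_s$ have form bound $Ca^2$.

**Lemma 5.** *For $|r|\le1$,*

$$
\|(pe^{irA_s}-e^{irA_s}p)\xi\|\le Ca\|\xi\|_E. \tag{11}
$$

*Let $\psi'\in\mathcal L$ be a unit vector, and put $\varphi_s=e^{-iA_s}e^{-isH}\psi'$. Between kick times, $i\dot\varphi_s=H'_s\varphi_s$, where $H'_s-K-R_s$ has form bound $Ca^3$. At kick times,*

$$
\|\varphi_{s_j+}-e^{-iQ'}\varphi_{s_j-}\|\le Cha^4E.
$$

*Proof.* Fix $s$, and let $\Phi_r$ be the flow of the vector field $X_s$. Since $iA=X\cdot\nabla+\frac12\Delta Y-i\dot Y$,

$$
e^{irA}\xi=e^{L_r}\,\xi\circ\Phi_r,\qquad L_r=\int_0^r\bigl(\tfrac12\Delta Y-i\dot Y\bigr)\circ\Phi_{r'}\,dr'.
$$

By (9), $\|\nabla\Phi_r-I\|\le Ca^2$ and $|\nabla L_r|\le Ca\sqrt E$. Differentiating the formula in $x$ proves (11). The formula also shows that $e^{-irA}Ze^{irA}=Z\circ\Phi_{-r}$ for every multiplication operator $Z$.

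*The transformed Hamiltonian.* Differentiating $\varphi_s$ gives

$$
H'=e^{-iA}He^{iA}+\int_0^1e^{-irA}\dot Ae^{irA}\,dr.
$$

Integrating the $r$-derivative of $e^{-irA}(K+rV)e^{irA}$ rewrites this as

$$
H'=K+\int_0^1e^{-irA}\bigl(V+i[K+rV,A]+\dot A\bigr)e^{irA}\,dr.
$$

The terms inside are

$$
i[K,A]=p^TGp-\tfrac14\Delta^2Y-D_{\dot Y},\qquad i[V,A]=-X\cdot\nabla V,\qquad \dot A=D_{\dot Y}-\ddot Y.
$$

Equation (8) therefore cancels both the potential and the fourth derivatives. Up to an operator of norm $O(E^{-5})$,

$$
H'=K+\int_0^1e^{-irA}\bigl(p^TGp-rX\cdot\nabla V\bigr)e^{irA}\,dr. \tag{12}
$$

*Removing the conjugations.* By (11) and $\|G\|\le Ca^2$, replacing $e^{-irA}p^TGpe^{irA}$ by $p^T(G\circ\Phi_{-r})p$ makes an error of form bound $Ca^3$. Next,

$$
|\Phi_{-r}(x)-x+rX(x)|\le Ca^4\sqrt E,
$$

so $\|G(\Phi_{-r}(x))-G(x-rX(x))\|\le Ca^{11/2}\sqrt E\le Ca^4$. Since $\hat X$ is unbiased, Taylor's theorem gives

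$$
\|\mathbb E\,G(x-r\hat X)-G(x-rX)\|\le Ca\cdot a^5n\le Ca^3.
$$

For the scalar term, $|\nabla(X\cdot\nabla V)|\le Ca^2\sqrt E$. Composing it with $\Phi_{-r}$ changes it by at most $Ca^4E$, an error of form bound $Ca^4$. Substituting these estimates into (12) proves the claim about $H'$.

*The kicks.* At a kick time, $A$ jumps by $Q$. Hence $\varphi$ is multiplied by

$$
e^{-i(A+Q)}e^{iA}=\exp\Bigl(-i\int_0^1Q\circ\Phi_{-r}\,dr\Bigr).
$$

This identity follows by differentiating $e^{-ir(A+Q)}e^{irA}$ in $r$. The integral differs from $Q'$ by at most $\sup|X\cdot\nabla(X\cdot\nabla Q)|\le Cha^4E$. ∎

### 3.2 The Algorithm and Its Error

Below, *project* means to measure $\{\Pi,1-\Pi\}$ and abort on the second outcome.

> **Algorithm 1: Wave packet simulation in the harmonic frame.**
>
> 1. Prepare $\psi_0$, project, and apply $e^{-i\Pi A_0\Pi}$.
> 2. Evolve under $K+\Pi R_s\Pi$ for $0\le s\le t$. At each kick time, apply $e^{-iQ'}$ and project.
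> 3. Apply $e^{i\Pi A_0\Pi}$.

**Proposition 2.** *With exact operations, Algorithm 1 outputs $\psi_t$ within trace distance $\eta/2$.*

*Proof.* Choose a unit vector $\psi'\in\mathcal L$ within $CE^{-1/2}$ of $\psi_0$. Let $\phi$ be the unnormalized state of the algorithm on the branch that has not aborted. Outside the kicks it lies in the range of $\Pi$, so $\|\phi\|_E\le C\sqrt E$.

We compare $\phi$ with its exact counterpart $\varphi$. In Step 2 this is the state in Lemma 5. We regard Steps 1 and 3 as evolutions for unit time, in which $\varphi$ evolves under $A_0$ and $-A_0$, respectively. By (11) and Lemma 8, at all stages

$$
\|\varphi\|_E\le C\sqrt E,\qquad\|(1-\Pi)\varphi\|_E\le Ca\sqrt E. \tag{13}
$$

After the first projection, $\operatorname{Re}\langle\phi,\varphi\rangle\ge1-CE^{-1/2}$. Between kicks,

$$
\Bigl|\frac d{ds}\langle\phi,\varphi\rangle\Bigr|\le|\langle\phi,(H'-K-R)\varphi\rangle|+|\langle\phi,R(1-\Pi)\varphi\rangle|\le Ca^3E.
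$$

The same bound holds in Steps 1 and 3, because $A_0$ has form bound $Ca^2$. The kicks change the overlap by at most $Cta^4E$ in total.

Let $d_j$ be the norm removed by the $j$th projection in Step 2. By (13), this projection changes the overlap by at most $Cad_j$. The removed probabilities satisfy $\sum_jd_j^2\le1$. By Cauchy–Schwarz, the projections cost at most $Ca\sqrt{t/h}$ altogether.

The final overlap with $e^{-itH}\psi'$ is therefore at least

$$
1-C\bigl(ta^3E+\sqrt{ta\ln E}+E^{-1/2}\bigr).
$$

The first term in parentheses equals $c^3\eta^2$. The other two are $o(\eta^2)$ in the stated range of $t$ and $\eta$. For small $c$ and large $E$, the overlap is at least $1-\eta^2/100$. The output, including the aborted branch, is then within trace distance $\eta/7$ of $e^{-itH}\psi'$. Lemma 7 accounts for the remaining errors. ∎

### 3.3 Query Complexity of the Algorithm

An *$\alpha$-block-encoding* of a possibly rectangular operator $B$ is a circuit that acts as $B/\alpha$ between specified ancilla states. We call an operation *cheap* if, for every fixed $d$, it can be implemented to error $E^{-d}$ with $\mathrm{poly}(\log E)$ queries.

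We use two standard rules [18]. Multiplying block-encodings multiplies their normalizations. Averaging over a known distribution preserves a common normalization: prepare the random parameter in superposition, apply the controlled encoding, and undo the preparation.

By Lemma 10, gradients can be computed coherently to arbitrary accuracy with $O(1)$ queries. Since the Hessian is Lipschitz, finite differences give Hessian-vector products at the same cost. The value of $\gamma$ affects only the precision.

**Lemma 6.** *Controlled on $x$, the matrix $\nabla^2V(x)$ has a cheap $C$-block-encoding on $\mathbb C^n$.*

*Proof.* Rescale the Hessian by a constant to obtain $B$ with $\|B\|\le1$, and put $\Theta=\arccos(B/2)$. On an auxiliary copy of $L^2(\mathbb R^n)$, with position $y$ and momentum $p_y$,

$$
S:=e^{-\frac i2(y^T\Theta y+p_y^T\Theta p_y)}
=e^{-\frac i2y^T\tan(\Theta/2)y}\,e^{-\frac i2p_y^T\sin(\Theta)p_y}\,e^{-\frac i2y^T\tan(\Theta/2)y}.
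$$

In an eigenbasis of $B$, this is the usual factorization of an oscillator rotation into three shears.

Let $\Omega(y)=\pi^{-n/4}e^{-|y|^2/2}$, and encode $v\in\mathbb C^n$ isometrically as $\sqrt2(v\cdot y)\Omega$. The operator $S$ multiplies $\Omega$ by $e^{-i\operatorname{tr}\Theta/2}$. On encoded vectors, it acts as $e^{-i\operatorname{tr}\Theta/2}e^{-i\Theta}$. Applying $S^{-1}$ to a second register in state $\Omega$ cancels the scalar. We can thus implement $e^{\pm i\Theta}$, whose average is $B/2$.

The matrices in the shears are

$$
\tan(\Theta/2)=\sqrt{\frac{2-B}{2+B}},\qquad \sin\Theta=\sqrt{1-B^2/4}.
$$

Both are analytic functions of $B$ on the disc of radius $2$. Their Taylor polynomials of degree $O(\log E)$ achieve any prescribed inverse-polynomial error. Each polynomial shear takes $O(\log E)$ Hessian-vector products: compute the quadratic form, apply its phase, and uncompute.

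Every ideal intermediate state $\xi$ satisfies $\||y|^2\xi\|+\||p_y|^2\xi\|\le Cn$. The errors in the matrices are therefore amplified by at most $Cn\le CE$. ∎

*Proof of Theorem 3.* It remains to implement Algorithm 1.

The map $\xi\mapsto\sum_i|i\rangle\otimes p_i\Pi\xi$ has a $C\sqrt E$-block-encoding that uses no queries. The vector $\nabla V(x)$ has a cheap $C\sqrt E$-block-encoding: compute it, prepare its amplitudes, and uncompute. Averaging gives cheap encodings of $X_s$ and $\nabla Q$, with normalizations $Ca^2\sqrt E$ and $Ch\sqrt E$.

The matrix $\hat G_s(x)$ is a signed average, of total weight at most $Ca^2$, of Hessians at the points $x-r\hat X_s(x)+\sqrt u\,z$. Here $(u,z)$ is independent of the sample defining $\hat X_s$. Each such point takes $O(1)$ queries to compute. Lemma 6 therefore gives a cheap $Ca^2$-block-encoding of $\hat G_s$.

It follows that $\Pi R_s\Pi$ and $\Pi A_0\Pi$ have cheap $Ca^2E$-block-encodings. The function $X_{h/2}\cdot\nabla Q$ has one with normalization $Cha^2E\le C$. By Lemma 11, each evolution between kicks is cheap, as is $e^{-i(Q'-Q)}$. Steps 1 and 3 cost $\tilde O(a^2E)\le\tilde O(1/a)$ queries.

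To implement $e^{-iQ}$, put

$$
\hat Q(x,z)=h\bigl(2V(x+\sqrt a\,z)-V(x+\sqrt{2a}\,z)\bigr).
$$

Its mean is $Q(x)$, and its Lipschitz constant in $z$ is at most $Ch\sqrt{aE}\le C/\ln E$. Gaussian concentration gives, for every $x$,

$$
\Pr\bigl[|\hat Q(x,z)-Q(x)|>\tfrac12\bigr]\le2e^{-c\ln^2E}.
$$

Prepare a register $z'$ whose position law is standard Gaussian, and apply $e^{-i\hat Q(x,z')}$. Then evolve for unit time under the multiplication operator

$$
\mathbb E_z\operatorname{clip}_{[-1,1]}\bigl(\hat Q(x,z)-\hat Q(x,z')\bigr),
$$

which has a cheap $1$-block-encoding. Since $|\hat Q|\le CE$, the total phase is $Q(x)+O(Ee^{-c\ln^2E})$ whenever $|\hat Q(x,z')-Q(x)|\le\frac12$. The other values of $z'$ have negligible weight, uniformly in $x$. Hence $e^{-iQ}$ is cheap.

There are $t/h$ kicks, so the total query count is

$$
\tilde O(t/h+1/a)=\tilde O\bigl(E^{1/3}t^{4/3}\eta^{-2/3}\bigr).
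$$

We can make all implementation errors sum to at most $\eta/2$. Proposition 2 completes the proof. ∎

## Appendix A Auxiliary Lemmas

### A.1 Truncating the Potential

Fix a smooth, concave, nondecreasing function $\kappa$ with $\kappa(v)=v$ for $v\le8$ and $\kappa$ constant for $v\ge9$.

**Lemma 7.** *Let $V\in\mathcal V(\gamma)$ have depth at most $E$, where $E\ge n$. Then $\tilde V=E\kappa(V/E)$ satisfies (6) and has a Lipschitz Hessian. The state $\psi_0$ is within $CE^{-1/2}$ of the subspace $\mathcal L$ for $\tilde H=K+\tilde V$. Its evolutions under $V$ and $\tilde V$ differ by at most $C(t/E+E^{-1/2})$.*

*Proof.* Smoothness and $V\ge-E$ imply $|\nabla V|^2\le2(V+E)$. The derivative bounds follow from the chain rule.

The mean of $\tilde H$ in $\psi_0$ is at most $n/8+n/2$. Its standard deviation is $O(\sqrt n)$, by direct calculation for $K$ and the Poincaré inequality for $\tilde V$. Chebyshev's inequality gives the distance to $\mathcal L$.

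Let $\ell$ be a bounded real Lipschitz function that vanishes where $V\le3E$. For $\xi\in\mathcal L$, integration by parts gives the Agmon identity

$$
\langle\ell\xi,\tilde H\ell\xi\rangle=\operatorname{Re}\langle\ell\xi,\ell\tilde H\xi\rangle+\tfrac12\||\nabla\ell|\xi\|^2.
$$

The left side is at least $3E\|\ell\xi\|^2$. The operator $\tilde H$ preserves $\mathcal L$ and has norm at most $E$ there. Writing $\|\cdot\|_{\mathcal L}$ for the norm of an operator restricted to $\mathcal L$, we obtain

$$
\|\ell\|_{\mathcal L}\le\frac{\||\nabla\ell|\|_{\mathcal L}}{2\sqrt E}.
$$

The function $d=(\sqrt{V+E}-2\sqrt E)_+$ is $1$-Lipschitz. Apply the inequality to $\min(d,j)$ and then to its square, and let $j\to\infty$. This gives $\|d^2\|_{\mathcal L}\le1/(2E)$.

Since $0\le V-\tilde V\le9d^2$, Duhamel's formula bounds the difference of the evolutions on $\mathcal L$ by $Ct/E$. ∎

### A.2 Momentum Tails

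**Lemma 8.** *Assume (6), and let $\xi\in\mathcal L$ be a unit vector. Let $W$ be a unitary that maps $H^1$ onto itself and satisfies $\|(pW-Wp)\xi'\|\le\delta\|\xi'\|_E$ for all $\xi'\in H^1$, where $\delta\le1/10$. Then*

$$
\|W\xi\|_E\le C\sqrt E,\qquad\|(1-\Pi)W\xi\|_E\le C(\delta\sqrt E+E^{-1/2}).
$$

*Proof.* The energy bound gives $\|\xi\|_E\le C\sqrt E$, which implies the first assertion.

Put $M=|p|^2+E$. Let $\zeta=\zeta_0(M/E)$, where $\zeta_0$ is a fixed smooth step that is zero up to $10$ and one from $20$ onward. By (6), $[M,V]$ has form bound $C$. Since $e^{irM}$ preserves $\|\cdot\|_E$, the commutator $[e^{irM},V]$ has form bound $C|r|$. Extend $1-\zeta_0$ from $[0,\infty)$ to a smooth compactly supported function, and apply Fourier inversion. This shows that $[\zeta,V]$ has form bound $C/E$.

Let $\nu$ be the supremum of $\|\zeta\xi\|_E$ over unit vectors in $\mathcal L$. Then $\|\zeta\xi\|^2\le\nu^2/(10E)$, and

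$$
\begin{aligned}
\tfrac12\|\zeta\xi\|_E^2-\tfrac32E\|\zeta\xi\|^2
&\le\langle\zeta\xi,H\zeta\xi\rangle\\
&=\langle\zeta\xi,\zeta H\xi\rangle+\langle\zeta\xi,[V,\zeta]\xi\rangle
\le\frac{\nu^2}{10}+\frac{C\nu}{\sqrt E}.
\end{aligned}
$$

Taking the supremum gives $\nu\le CE^{-1/2}$. Thus $\|(1-\Pi_0)\xi\|_E\le CE^{-1/2}$ for $\Pi_0=\mathbf1\{M\le20E\}$.

For the remaining part, we follow the argument of Davis and Kahan [20]. Let $M'=W^*MW$. Then $M'-M$ has form bound $3\delta$. The operator $B=(M')^{1/2}\mathbf1\{M'>80E\}\Pi_0$ satisfies

$$
B-(M')^{-1}BM=\mathbf1\{M'>80E\}(M')^{-1/2}(M'-M)\Pi_0.
$$

The right side has norm at most $C\delta\sqrt E$, while $\|(M')^{-1}BM\|\le\|B\|/4$. Hence

$$
\|(1-\Pi)W\Pi_0\xi\|_E=\|B\xi\|\le C\delta\sqrt E.
$$

Adding the contribution of $(1-\Pi_0)\xi$ proves the lemma. ∎

### A.3 Existing Lemmas

**Lemma 9 ([21]).** *For odd $N$, distinguishing $\sum_jz_j=1$ from $\sum_jz_j=-1$ with bounded error requires $\Omega(N)$ quantum queries to $z\in\{\pm1\}^N$.*

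**Lemma 10 ([6]; quantitative form in [22, Lemma 2.2]).** *For a function with a known smoothness bound and any $\varepsilon>0$, a constant number of queries to a sufficiently precise evaluation oracle return its gradient within $\varepsilon$, with probability at least $1-\varepsilon$.*

**Lemma 11 (truncated Dyson series in the interaction picture [4]).** *Suppose that evolution under $H_0$ needs no queries. Let $B(s)$ be a piecewise continuous Hermitian family with an $\alpha$-block-encoding controlled on $s$. Evolution under $H_0+B(s)$ for time $T$ can be implemented to error $\varepsilon\le1/2$ with $O((1+\alpha T)\log((1+\alpha T)/\varepsilon))$ uses of the encoding and its inverse. This count does not depend on the resolution of the time or space registers.*
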